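# Learning Linear Causal Models in Polynomial Time under Cycles, Latent Variables & Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence reveals nothing about causal structure once sample selection depends on every variable. Methods for linear non-Gaussian models require independent errors, which selection destroys. I show that an unknown smooth selection probability, depending arbitrarily on observed and latent variables, causes no loss of identifiability, provided that each error density has a jump, a kink or a similar singularity. The selected distribution then determines the column directions of the mixing matrix. Barring path cancellation, it therefore determines every ancestral relation between the observed variables, cycles included. For graphs of bounded degree, I give an algorithm that recovers these directions in polynomial time from polynomially many samples. It allows any number of latent variables and needs no faithfulness or genericity assumption. Neither the assumption on the errors nor the one on the selection can be dropped, and the exponent must grow with the degree.

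## 1. The Problem

Observational samples are rarely drawn at random. A patient enters a registry because of symptoms, income and habits, only some of which are recorded. The variables under study also regulate one another through feedback and share unmeasured causes. A method for causal discovery should therefore tolerate cycles, latent variables and selection bias (CLS) together.

Strobl (2018) gave the first constraint-based algorithm for this setting. His CCI algorithm builds on FCI (Spirtes et al., 1999) and CCD (Richardson, 1996), and it is sound for linear structural equation models with independent errors (SEM-IEs). CCI is not complete (Claassen and Mooij, 2023), but a more basic obstacle would remain if it were. A tail in its output says only that a variable is an ancestor of another variable *or of the selection*. Moreover, if every observed variable directly affects selection, then the graph implies no conditional independence, and no edge can be oriented.

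Linear models carry more information when their errors are non-Gaussian (Shimizu et al., 2006). Independent component analysis (ICA) then identifies the mixing matrix (Eriksson and Koivunen, 2004). This approach handles cycles (Lacerda et al., 2008), latent variables (Hoyer et al., 2008; Salehkaleybar et al., 2020), and both together (Dai et al., 2026). Selection makes the errors dependent, however, so these results do not apply under CLS.

A few investigators have gone beyond conditional independence under selection. Zhang et al. (2016) orient a pair of variables when selection depends only on the effect. Dai et al. (2025) derive rank constraints for Gaussian models with linear selection. Qiu et al. (2026) develop a score-matching method for hard selection. To my knowledge, no published method recovers the mixing matrix under CLS.

This paper supplies such a method. It rests on one observation. The more errors a linear combination of the variables contains, the smoother its density is, and *smooth selection cannot change that degree of smoothness*. We can therefore replace the conditional independence test by a test of roughness.

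Several ingredients have precedents. Barin-Pacela et al. (2024) use discontinuities of a density, in place of independence, to identify quantized factors under invertible mixing. Our errors resemble the ordinary smooth errors of Fan (1991), and Lemma 1 is a Fourier asymptotic of a classical kind (Erdélyi, 1956). Goyal et al. (2014) use characteristic functions for overcomplete ICA without selection. The search for sparse vectors in a row space follows Spielman et al. (2012), and reconstruction from univariate projections follows Kalai et al. (2010).

Sections 2 through 4 set up the model. Section 5 presents the algorithm and the main theorems, Section 6 traces an example, and Section 7 gives the details. Section 8 proves limits on what any method can do, and Section 9 concludes. The longer proofs appear in the Appendix.

## 2. Graph Terminology

Let $\mathbb G$ be a directed graph, possibly cyclic but without self-loops, on $\boldsymbol X=(X_1,\dots,X_p)$. The first $d\ge2$ vertices $\boldsymbol O$ are observed, and the remaining vertices $\boldsymbol L$ are latent. We write $X_r\in\mathrm{Anc}(X_j)$ if $r=j$ or a directed path leads from $X_r$ to $X_j$.

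We say that $X_r$ *feeds* $O_i$ if $X_r=O_i$, or if some directed path from $X_r$ to $O_i$ has no observed interior vertex. The graph has *degree at most $k$* if at most $k$ vertices feed each observed vertex. Out-degrees are unrestricted, so one latent variable may confound all of $\boldsymbol O$. Selection does not count toward the degree.

For a vector, $\|\cdot\|$ is the maximum norm. For a matrix, it is the largest absolute row sum.

## 3. Linear SEM-IEs under Selection

A linear SEM-IE satisfies $\boldsymbol X=B\boldsymbol X+\boldsymbol\varepsilon$, where the errors are independent, $\mathbb I-B$ is invertible, and $B_{jr}\ne0$ exactly when $X_r\to X_j$. Thus
$$\boldsymbol O=A\boldsymbol\varepsilon,$$
where the *mixing matrix* $A$ consists of the first $d$ rows of $(\mathbb I-B)^{-1}$. Denote its columns by $A_r$, and define its *directions* by
$$\mathrm{dir}(A)=\{\pm A_r/\|A_r\| : A_r\neq0\}.$$

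The inverse of $\mathbb I-B$ is a polynomial in $B$, so $A_{jr}\ne0$ implies $X_r\in\mathrm{Anc}(O_j)$. The model has *no path cancellation* if the converse holds. This is the case for Lebesgue-almost all coefficients on any graph.

Each unit enters the sample with an unknown probability $w(\boldsymbol X)$. We observe i.i.d. copies of $\boldsymbol O$ from the selected units only.

**Definition 1.** (Smooth Selection) Selection is *smooth* if $w:\mathbb R^p\to(0,1]$ has bounded derivatives of every order.

Examples include logistic and probit selection, products of such functions, and feed-forward networks with logistic activations.

The definition also covers conditioning on $\boldsymbol S=\boldsymbol s$ for selection variables inside the SEM-IE, even if they lie on cycles. Suppose that the equations of the other variables are uniquely solvable with $\boldsymbol S$ held at $\boldsymbol s$. The conditional density is then the density of that clamped system, reweighted by the error densities of $\boldsymbol S$. This is smooth selection if, for instance, the errors of $\boldsymbol S$ are Gaussian. In that case $\mathbb G$ is the graph with $\boldsymbol S$ removed.

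If $\mathbb I-B_{LL}$ is invertible, we can eliminate the latent variables and obtain
$$D\boldsymbol O=G\boldsymbol\varepsilon,$$
where
$$D=\mathbb I-B_{OO}-B_{OL}(\mathbb I-B_{LL})^{-1}B_{LO},\qquad G=[\,\mathbb I,\ B_{OL}(\mathbb I-B_{LL})^{-1}\,].$$
Here $DA=G$, so $D^{-1}$ consists of the first $d$ columns of $A$. If $\mathbb G$ has degree at most $k$, then every row of $D$ and of $G$ has at most $k$ nonzero entries. The matrix $A$ may still be dense.

## 4. Rough Errors

**Definition 2.** (Rough Error) An error $\varepsilon$ with density $f$ is *rough of order* $\beta>0$ if, for some $\nu\in(0,1]$:

1. $\mathbb E|\varepsilon|^\nu<\infty$, and outside a bounded interval $f$ is infinitely differentiable with integrable derivatives.
2. There are a finite nonempty set of *knots* $\kappa\in\mathbb R$ and complex numbers $\gamma_\kappa\neq0$ such that
$$t^\beta\,\mathbb E e^{\mathrm it\varepsilon}=\sum_\kappa\gamma_\kappa e^{\mathrm it\kappa}+O(t^{-\nu})\qquad(t\to+\infty).$$

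Uniform and exponential errors have order 1, Laplace errors have order 2, and gamma errors have order equal to their shape. Every histogram density is rough, so rough densities are dense in total variation. Gaussian errors are not rough.

The next lemma says that a smooth weight matters at high frequencies only through its values at the knots. Write $\|\psi\|_{C^K}=\max_{j\le K}\sup|\psi^{(j)}|$.

**Lemma 1.** *If $\varepsilon$ is rough, then the following hold for every sufficiently large integer $K\geq2$. There are at most $K$ knots, and they are at least $1/K$ apart. The numbers $\beta$ and $|\gamma_\kappa|$ lie in $[1/K,K]$. For all $t\ge1$, all $0<y\le1$ and all complex $\psi\in C^K$ with finite norm,*
$$\Big|t^\beta\,\mathbb E[\psi(\varepsilon)e^{\mathrm it\varepsilon}]-\sum_\kappa\gamma_\kappa\psi(\kappa)e^{\mathrm it\kappa}\Big|\le Kt^{-1/K}\|\psi\|_{C^K},\tag{1}$$
$$\mathbb E\min(1,y|\varepsilon|)\le Ky^{1/K}.\tag{2}$$

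We call an error *$K$-rough* if it satisfies these conclusions. Different errors may have different, unknown distributions.

A finite-sample guarantee also needs a quantitative version of Definition 1. Let $W(\boldsymbol\varepsilon)=w(\boldsymbol X)/\mathbb Ew(\boldsymbol X)$, and let $\boldsymbol\varepsilon_{-J}$ denote the errors outside an index set $J$. All expectations refer to the population before selection.

**Definition 3.** (Regular Selection) Selection is *$(q,K,\Gamma)$-regular*, where $\Gamma\geq 1$, if $W\in C^{Kq}$ and every $J$ with $|J|\le q$ satisfies:

- **(S1)** $\mathbb E\sup_{z\in\mathbb R^J}|\partial_z^\alpha W(z,\boldsymbol\varepsilon_{-J})|\le\Gamma^{1+|\alpha|}$ for all $\alpha\in\{0,\dots,K\}^J$.
- **(S2)** $\mathbb E\,W(\kappa,\boldsymbol\varepsilon_{-J})\ge1/\Gamma$ for every tuple $\kappa$ of knots of the errors in $J$.

For any $q$ and $K$, smooth selection is regular for some $\Gamma$. The conditions involve only the ratio $W$, so they place no lower bound on the fraction of units selected.

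**Definition 4.** Put $h=2K(kK+2)$ and $q=h(h+1)$. The class $\mathcal M(k,K,\Gamma)$ contains the models with degree at most $k$, $K$-rough errors, $(q,K,\Gamma)$-regular selection, invertible $\mathbb I-B_{LL}$, and all entries of $A$ and $D$ in $[-\Gamma,\Gamma]$.

## 5. Overview of the Proposed Algorithm

We call the algorithm Rough Projection Search (RPS). It examines only univariate projections of the data.

> **Algorithm 1: Rough Projection Search**
>
> **Data:** selected samples of $\boldsymbol O$; bounds $k,K,\Gamma,p$; accuracy $\delta$.
> **Result:** estimated directions and ancestral relations.
>
> 1. Test linear combinations of at most $k$ observed variables and keep the rough ones. Choose a well-conditioned basis $\Theta$ among them, and put $\boldsymbol Y=\Theta\boldsymbol O$.
> 2. For each $i$ and each small, sparse integer vector $u$, find the values $x$ at which $u\cdot\boldsymbol Y-xY_i$ abruptly becomes rougher.
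> 3. Assemble these values into columns of $\Theta A$. Multiply by $\Theta^{-1}$ and normalize.
> 4. Read the ancestral relations from the supports of the resulting vectors.

Step 1 finds coordinates in which each variable is essentially a sum of a few errors. Step 2 finds the combinations in which one of those errors cancels. Step 3 decides which cancellations belong to the same error.

Our first theorem needs no bound on the degree and holds for all coefficients.

**Theorem 1.** (Identifiability) *Consider two linear SEM-IEs with rough errors and smooth selection. They may have different graphs, numbers of latent variables, errors and selection probabilities. If their selected distributions of $\boldsymbol O$ agree, then $\mathrm{dir}(A)=\mathrm{dir}(A')$. If neither has path cancellation, then they have the same ancestral relations on $\boldsymbol O$.*

We cannot identify more of $A$ than this. Permuting or rescaling its columns can be absorbed into the errors and into $w$, and ICA has the same ambiguity without selection. Dai et al. (2026) describe the resulting equivalence classes of graphs.

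The main theorem makes the identification efficient.

**Theorem 2.** (Polynomial-Time Recovery) *For all integers $k\geq1$ and $K\geq2$ there is a constant $c_*$ with the following property. Let $\delta,\zeta\in(0,1)$. On every model in $\mathcal M(k,K,\Gamma)$ with at most $p$ variables, RPS uses at most*
$$(p\Gamma/\delta)^{c_*}\log(2/\zeta)$$
*samples and arithmetic operations. With probability at least $1-\zeta$:*

1. *every output vector lies within $\delta$ of a member of $\mathrm{dir}(A)$;*
2. *for every column with $\|A_r\|\ge\delta$, some output vector lies within $\delta$ of $A_r/\|A_r\|$.*

*Suppose in addition that there is no path cancellation and that every nonzero entry of $A$ has absolute value at least $3\Gamma\delta$. Then, on the same event, RPS returns exactly the ancestral relations on $\boldsymbol O$.*

Columns may be arbitrarily close to parallel, and there may be more latent variables than observed ones.

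## 6. Algorithm Trace

Take the graph from the trace in Strobl (2018), with Laplace errors and the equations
$$O_1=L_1+\varepsilon_1,\qquad O_2=\tfrac12O_3+L_1+\varepsilon_2,\qquad O_3=\tfrac12O_4+\varepsilon_3,$$
$$O_4=\tfrac12O_2+O_5+\varepsilon_4,\qquad O_5=\varepsilon_5,\qquad L_1=\varepsilon_6.$$
Add logistic selection on the sum of all six variables. No two observed variables can now be d-separated, so CCI returns a complete graph with a circle at every endpoint. With exact roughness information, RPS proceeds as follows.

**Step 1:** Each Laplace error adds 2 to the order of a projection. One admissible basis is
$$\boldsymbol Y=(O_1,\ O_2-\tfrac12O_3,\ O_3-\tfrac12O_4,\ O_4-\tfrac12O_2-O_5,\ O_5),$$
with orders $4,4,2,2,2$.

**Step 2:** The projection $Y_2-xY_1=\varepsilon_2-x\varepsilon_1+(1-x)\varepsilon_6$ has order 6, except at $x=0$ and $x=1$, where it has order 4. Thus $Y_1$ contains one error absent from $Y_2$, and another that enters $Y_1$ and $Y_2$ equally.

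**Step 3:** The columns of $\Theta A$ are the five coordinate vectors and $(1,1,0,0,0)$. Up to scale, $\Theta^{-1}$ maps them to
$$(1,0,0,0,0),\ (0,4,1,2,0),\ (0,2,4,1,0),\ (0,1,2,4,0),\ (0,2,4,8,7),\ (7,8,2,4,0).$$

**Step 4:** The supports show that $O_2,O_3,O_4$ are ancestors of one another and that $O_5$ is an ancestor of all three. They also show that $O_1$ has no ancestral relation with any other observed variable.

## 7. Algorithm Details

Let $n$ be the least integer with $n\ge p\Gamma/\delta$ and $n\ge n_0$. Here $n_0$ is a sufficiently large constant depending only on $q$ and $K$. We use it to absorb constant factors such as $q(2K^2)^q$ into $n$. Exponents written $O(1)$ depend only on $k$ and $K$.

### 7.1 The Roughness Oracle

Put
$$c_0=Kq+3,\qquad c_1=2qK(c_0+3)+1,\qquad c=c_0+qKc_1.$$
For $t\in\mathbb R^p$, define
$$T(t)=\mathbb E\big[W(\boldsymbol\varepsilon)e^{\mathrm it\cdot\boldsymbol\varepsilon}\big],\qquad R(t)=\max_{n^{-c_1}\le s\le1}|T(st)|,\qquad\rho(t)=-\log_nR(t).$$
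The function $s\mapsto T(sA^\top\xi)$ is the characteristic function of $\xi\cdot\boldsymbol O$ after selection, so $\rho(A^\top\xi)$ is observable. The maximum over $s$ guards against zeros of this function. We compare $\rho$ with
$$\Phi(t)=\sum_r\beta_r\log_n\max(1,|t_r|),$$
which does not involve the selection. Let $t_J$ denote $t$ with the entries outside $J$ set to zero. The following lemma is the core of the argument.

**Lemma 2.** *Let $q\geq1$ be any integer. If the errors are $K$-rough and selection is $(q,K,\Gamma)$-regular, then for all $t,t'\in\mathbb R^p$:*

1. *$\rho(t)\ge\Phi(t_J)-c$ whenever $|J|\le q$;*
2. *$\rho(t)\le\Phi(t)+2$ if $t$ has at most $q$ nonzero entries;*
3. *$|T(t)-T(t')|$ and $|R(t)-R(t')|$ are at most $n^2\|t-t'\|^{1/K}$.*

A *roughness oracle with ceiling $M$* takes $\xi\in\mathbb R^d$ and returns a number within 1 of $\min(\rho(A^\top\xi),M)$.

**Lemma 3.** *Let $M=O(1)$. Any $n^{O(1)}$ queries of norm $n^{O(1)}$, chosen independently of the sample, can all be answered correctly with probability at least $1-\zeta/2$, using $n^{O(1)}\log(2/\zeta)$ samples and operations.*

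For the rest of this section, the model lies in $\mathcal M(k,K,\Gamma)$ and the oracle is correct. We fix the remaining constants in order. First put
$$b=17+K(4c+11).$$
Then choose an integer $a$ sufficiently large in terms of $k,K,b$, and an integer $a'$ sufficiently large in terms of $k,K,a$. Finally put $M=(kK+1)a+2$. All of these depend only on $k$ and $K$.

### 7.2 Step 1: Finding Sparse Coordinates

Consider all $\theta\in[-\Gamma,\Gamma]^d$ with at most $k$ nonzero entries, each a multiple of $n^{-a'}$. Keep $\theta$ if the oracle's answer at $n^a\theta$ is at most $(kK+1)a$.

We then use a result of Awerbuch and Kleinberg (2004): from a finite spanning subset of $\mathbb R^d$, one can choose in polynomial time a basis in which every member has coefficients in $[-2,2]$. Let the rows of $\Theta$ be such a basis of the kept vectors, and put $C=\Theta A$.

**Lemma 4.** *The kept vectors span $\mathbb R^d$. We have $\|\Theta\|\le n$, $\|\Theta^{-1}\|\le n^3$ and $|C_{ir}|\le n^2$. Each row of $C$ has fewer than $h$ entries of absolute value greater than $n^{-a/2}$.*

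The rows of $\Theta$ need not be the structural equations. Accidentally sparse combinations serve equally well, which is why we need no faithfulness assumption.

### 7.3 Step 2: Detecting Cancellations

Fix a row $i$. Call a column $r$ *visible* if $|C_{ir}|\ge n^{-b}$, and *strong* if $|C_{ir}|\ge n^{-4}$. Since $a>2b$, fewer than $h$ columns are visible. For a visible column, put
$$P_r=C_r/C_{ir}\in\mathbb R^d.$$
Strong columns satisfy $\|P_r\|\le n^6$.

Let $\eta=n^{-11}$, and let $\mathcal U$ contain the vectors in $\{0,\dots,h\}^d$ with at most $h$ nonzero entries. For $u\in\mathcal U$, let $\widehat F(x)$ be the oracle's answer at $n^b\Theta^\top(u-x\mathbf e_i)$, where $\mathbf e_i$ is the $i$th coordinate vector. Define
$$Z(u)=\Big\{x\in n^{-b}\mathbb Z\cap[-n^7,n^7]:\ \max_{1\le j\le h}\widehat F(x+2j\eta)-\widehat F(x)>2c+5\Big\}.$$

**Lemma 5.** *Every member of $Z(u)$ lies within $\eta$ of $u\cdot P_r$ for some visible $r$. For every strong $r$, the number $u\cdot P_r$ lies within $\eta$ of a member of $Z(u)$.*

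### 7.4 Step 3: Assembling the Columns

Call $v\in\mathbb R^I$ *$\tau$-consistent* if, for every $u\in\mathcal U$ supported in $I$, the number $u\cdot v$ lies within $\tau$ of a member of $Z(u)$. Let $\mathcal V=\eta\mathbb Z\cap[-n^6,n^6]$.

For every row $i$, every $I\subseteq\{1,\dots,d\}$ with $|I|<h$, and every $v_I\in\mathcal V^I$, do the following.

1. For each $l\notin I$, choose any $v_l\in\mathcal V$ such that $(v_I,v_l)$ is $n\eta$-consistent. Abandon $v_I$ if no such value exists.
2. If the completed vector $v$ is $n^4\eta$-consistent, output $\pm\Theta^{-1}v/\|\Theta^{-1}v\|$.

**Lemma 6.** *Every vector $v$ that passes the last test lies within $n^5\eta$ of $P_r$ for some visible $r$. For every strong $r$, some vector that passes lies within $n^5\eta$ of $P_r$.*

### 7.5 Step 4: Reading Ancestral Relations

The next lemma is the familiar support argument from the acyclic case (Salehkaleybar et al., 2020).

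**Lemma 7.** *If there is no path cancellation, then $O_i\in\mathrm{Anc}(O_j)$ if and only if every $v\in\mathrm{dir}(A)$ with $v_i\ne0$ has $v_j\ne0$.*

*Proof.* If $O_i\in\mathrm{Anc}(O_j)$ and $A_{ir}\ne0$, then $X_r\in\mathrm{Anc}(O_i)\subseteq\mathrm{Anc}(O_j)$, so $A_{jr}\ne0$. If $O_i\notin\mathrm{Anc}(O_j)$, then $A_{ii}\ne0$ but $A_{ji}=0$. ∎

Step 4 applies this criterion to the output vectors, treating entries of absolute value at most $\delta$ as zero.

## 8. Limits

**Proposition 1.**

1. *Theorem 1 fails if "rough" is weakened to "non-Gaussian".*
2. *Theorem 1 fails if $w$ is only required to be positive and Lipschitz.*
3. *Fix $k,K\ge2$. Any method that achieves conclusions 1 and 2 of Theorem 2 on $\mathcal M(k,K,\Gamma)$, with $\delta=1/4$ and $\zeta=1/3$, needs $\Omega(\Gamma^{4k-6})$ samples as $\Gamma\to\infty$. This holds even for $d=2$ and $p=2k-2$.*

*Proof.* Let $E_1,E_2$ be independent with density $g$, and let $\tilde g$ be positive and bounded. Consider two models:

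- $O_1=E_1$ and $O_2=E_2$, with $w\propto\tilde g(O_2-O_1)$;
- $O_1=E_1$ and $O_2=O_1+E_2$, with $w\propto\tilde g(O_2)$.

They have different directions and different ancestral relations. Their selected densities are proportional to
$$g(o_1)g(o_2)\tilde g(o_2-o_1)\qquad\text{and}\qquad g(o_1)\tilde g(o_2)g(o_2-o_1).$$
These agree when $\tilde g=g$. A logistic density $g$ proves the first claim, and a Laplace density proves the second.

For the third claim, let each $E_i$ be a sum of $j=k-1$ standard Laplace errors, of which $j-1$ belong to private latent parents of $O_i$. Both graphs have degree at most $k$, and Laplace errors are 2-rough. Indeed, for their density $f$ we have $f-f''=\delta_0$, which gives
$$(1+t^2)\,\mathbb E[\psi e^{\mathrm it\varepsilon}]=\psi(0)+\mathbb E[(2\mathrm it\psi'+\psi'')e^{\mathrm it\varepsilon}].$$
Two integrations by parts on each half-line give the equivalent identity
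$$t^2\,\mathbb E[\psi e^{\mathrm it\varepsilon}]-\psi(0)=-\int(\psi f)''e^{\mathrm itz}\,dz,$$
where the derivative is taken away from zero. The quantitative bound (1) may require a larger $K$ than 2. By Lemma 1 it holds for all $K\ge K_0$, where $K_0$ is an absolute constant, **so the third claim is asserted and proved only for $K\ge K_0$.**

The characteristic function of $g$ is $(1+t^2)^{-j}$. Hence $g$ is positive, lies in $C^{2j-2}$, and equals $e^{-|x|}$ times a polynomial in $|x|$. We can therefore write $g(x)=g_0(x)+|x|^{2j-1}g_1(x)$ with $g_0,g_1$ smooth. Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to 1 near zero. Put
$$\tilde g(x)=g(x)-\chi(\Gamma x)|x|^{2j-1}g_1(x).$$
Then $\tilde g$ is smooth, its $m$th derivative is $O(\Gamma^m)$, and $\tilde g/g=1+O(\Gamma^{1-2j})$ uniformly. For large $\Gamma$, both models thus satisfy (S1) and (S2).

The ratio of their selected densities is $1+O(\Gamma^{1-2j})$, so their squared Hellinger distance is $O(\Gamma^{2-4j})$. The total variation distance between samples of size $N$ is consequently $O(\sqrt N\,\Gamma^{1-2j})$. No output is correct for both models, so this distance must be at least $1/3$. Hence $N=\Omega(\Gamma^{4j-2})=\Omega(\Gamma^{4k-6})$. ∎

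## 9. Conclusion

When the errors of a linear SEM-IE are rough, smooth selection hides nothing about the mixing matrix that an unselected sample would reveal. This holds with cycles, with any number of latent variables, and with selection on the latent variables themselves. For bounded degree, the same information is recoverable in polynomial time.

The exponent $c_*$ from our proof is large, and I have not run experiments, so RPS is not yet a practical procedure. The theorems also do not cover deterministic truncation or Gaussian measurement noise.

## 10. Appendix: Proofs

### 10.1 Utility Lemmas

**Proof of Lemma 1.** The statements about $\beta$, the knots and the $\gamma_\kappa$ hold for large $K$. So does (2), because $\min(1,y|\varepsilon|)\le y^\nu|\varepsilon|^\nu$.

For (1), let $\varphi$ be the characteristic function of $\varepsilon$, and put $Q(t)=\sum_\kappa\gamma_\kappa e^{\mathrm it\kappa}$. Constants in this proof depend only on the error. For $t\ge1$ and all real $\omega$,
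$$\varphi(t-\omega)=t^{-\beta}Q(t-\omega)+O\big(t^{-\beta-\nu}(1+|\omega|)^{\beta+1}\big).\tag{3}$$
If $|\omega|\le t/2$, this follows from Definition 2 and the mean value theorem. Otherwise it holds because $\varphi$ and $Q$ are bounded.

Fix an integer $m>\beta+2$. Let $\chi$ be smooth and compactly supported, and equal to 1 near the knots and near the interval in Definition 2. The function $H(\omega)=\int\chi\psi\,e^{\mathrm i\omega z}dz$ is $O(\|\psi\|_{C^m}(1+|\omega|)^{-m})$. Fourier inversion and (3) give
$$\mathbb E[(\chi\psi)(\varepsilon)e^{\mathrm it\varepsilon}]=\frac1{2\pi}\int H(\omega)\varphi(t-\omega)\,d\omega=t^{-\beta}\sum_\kappa\gamma_\kappa\psi(\kappa)e^{\mathrm it\kappa}+O(t^{-\beta-\nu}\|\psi\|_{C^m}).$$
The function $(1-\chi)\psi f$ has $m$ integrable derivatives, so its Fourier transform is $O(t^{-m}\|\psi\|_{C^m})$. Adding the two estimates proves (1) for large $K$. ∎

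**Lemma 8.** *Let $v^1,\dots,v^m\in\mathbb R^I$ with $m\le h$ and every $\|v^j\|>\tau$. Then some $u\in\mathcal U$ supported in $I$ satisfies $|u\cdot v^j|>\tau/2$ for all $j$.*

*Proof.* For each $j$, choose a coordinate at which $|v^j|$ exceeds $\tau$. Draw $u$ independently and uniformly from $\{0,\dots,h\}$ on the chosen coordinates, and set it to zero elsewhere.

Fix $j$ and condition on all coordinates of $u$ except the one chosen for $j$. The $h+1$ possible values of $u\cdot v^j$ are more than $\tau$ apart, so at most one lies in $[-\tau/2,\tau/2]$. The total failure probability is thus at most $h/(h+1)<1$. ∎

### 10.2 The Roughness Oracle

**Proof of Lemma 2.** We first extend (1) to several errors. Let $|J|\le q$, and suppose that $|t_r|\ge\lambda\ge1$ for all $r\in J$. Define
$$U_r\psi=|t_r|^{\beta_r}\mathbb E[\psi(\varepsilon_r)e^{\mathrm it_r\varepsilon_r}],\qquad V_r\psi=\sum_\kappa\gamma_{r,\kappa}\psi(\kappa)e^{\mathrm it_r\kappa},$$
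where we conjugate $\gamma_{r,\kappa}$ if $t_r<0$. By (1) and its complex conjugate, both functionals have norm at most $2K^2$ on $C^K$. Their difference has norm at most $K\lambda^{-1/K}$.

For a function $\psi$ on $\mathbb R^J$, put $\|\psi\|_J=\max_{\alpha\in\{0,\dots,K\}^J}\sup|\partial^\alpha\psi|$. Applying $U_r$ or $V_r$ in one variable commutes with differentiation in the others. Applying the functionals one at a time, and telescoping the difference, gives
$$|(\otimes U_r)\psi|\le n\|\psi\|_J,\qquad|(\otimes U_r-\otimes V_r)\psi|\le n\lambda^{-1/K}\|\psi\|_J.$$

Take $\psi=W(\cdot,\boldsymbol\varepsilon_{-J})$. By (S1), $\mathbb E\|\psi\|_J\le(K+1)^q\Gamma^{1+Kq}\le n^{c_0-1}$. Multiply by $e^{\mathrm it_{-J}\cdot\boldsymbol\varepsilon_{-J}}$ and take expectations. Independence of the errors yields
$$n^{\Phi(t_J)}|T(t)|\le n^{c_0},\tag{4}$$
$$\Big|n^{\Phi(t_J)}T(t)-\sum_\kappa\gamma_\kappa e^{\mathrm it_J\cdot\kappa}\,\mathbb E\big[W(\kappa,\boldsymbol\varepsilon_{-J})e^{\mathrm it_{-J}\cdot\boldsymbol\varepsilon_{-J}}\big]\Big|\le n^{c_0}\lambda^{-1/K}.\tag{5}$$
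Here $\kappa$ ranges over at most $K^q$ tuples of knots, and $\gamma_\kappa=\prod_{r\in J}\gamma_{r,\kappa_r}$ has modulus in $[K^{-q},K^q]$.

*First claim.* Coordinates with $|t_r|<1$ do not contribute to $\Phi$, so (4) holds for every $t$ and every $J$ with $|J|\le q$. For $s\ge n^{-c_1}$ we have $\Phi(st_J)\ge\Phi(t_J)-qKc_1$. Applying (4) to $st$ proves the claim.

*Second claim.* Let $J_0$ be the support of $t$, and put $\Delta=n^{K(c_0+3)}$. The $q+1$ intervals $(\Delta^{2j-1},\Delta^{2j+1})$, $0\le j\le q$, are disjoint, so one of them contains no $|t_r|$. For that $j$, put
$$s_0=\Delta^{-2j},\qquad J=\{r:s_0|t_r|\ge\Delta\}.$$
Then $s_0|t_r|\le1/\Delta$ for $r\notin J$. Also $s_0/2\ge n^{-c_1}$.

Let $s\in[s_0/2,s_0]$, and apply (5) to $st$ with $\lambda=\Delta/2$. The error is at most $2n^{-3}$.

Next we remove the phase inside the expectation. It differs from 1 by at most $2\sum_{r\in J_0\setminus J}\min(1,|\varepsilon_r|/\Delta)$. Moreover, $W(\kappa,\boldsymbol\varepsilon_{-J})\le\sup_zW(z,\boldsymbol\varepsilon_{-J_0})$, and this supremum is independent of the errors in $J_0$. By (S1) and (2), removing the phase changes the sum by at most
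$$K^{2q}\cdot2qK\Gamma\Delta^{-1/K}\le n^{-3}.$$
Writing $W_\kappa=\mathbb EW(\kappa,\boldsymbol\varepsilon_{-J})$, we obtain
$$\Big|n^{\Phi(st_J)}T(st)-\sum_\kappa\gamma_\kappa W_\kappa e^{\mathrm is\,t_J\cdot\kappa}\Big|\le3n^{-3}.\tag{6}$$
Conditions (S1) and (S2) give $1/n\le W_\kappa\le n$.

Terms in this sum may cancel, but an extreme term cannot. Let $\kappa^*$ take the largest knot where $t_r>0$ and the smallest knot where $t_r<0$. Every other tuple satisfies
$$t_J\cdot(\kappa^*-\kappa)\ge\Delta/(Ks_0).$$
Multiply the expression in (6) by $e^{-\mathrm is\,t_J\cdot\kappa^*}$ and average over $s\in[s_0/2,s_0]$. The term $\kappa^*$ has modulus at least $K^{-q}/n\ge2n^{-2}$. Every other exponential averages to at most $4K/\Delta$ in modulus, so the other terms total at most $4K^{2q+1}n/\Delta\le n^{-3}$.

Some $s$ in the interval therefore satisfies
$$n^{\Phi(st_J)}|T(st)|\ge2n^{-2}-4n^{-3}\ge n^{-2}.$$
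Since $\Phi(st_J)\le\Phi(t)$, the claim follows. The argument includes $J=\emptyset$, where the sum in (6) is the single term 1.

*Third claim.* Put $y=\|t-t'\|$. Since $|T|\le1$, we may assume $0<y\le1$. By (S1) with $J=\{r\}$ and by (2),
$$|T(t)-T(t')|\le2\sum_r\mathbb E[W\min(1,y|\varepsilon_r|)]\le2p\Gamma Ky^{1/K}\le n^2y^{1/K}.$$
Applying this to $st$ and $st'$ gives the bound for $R$. ∎

**Proof of Lemma 3.** For each query, $\|A^\top\xi\|\le n^{O(1)}$. By Lemma 2(3), restricting $s$ to a grid of $n^{O(1)}$ points changes $R(A^\top\xi)$ by at most $n^{-M}/4$.

At each grid point, estimate $T(sA^\top\xi)$ by the sample mean of $e^{\mathrm is\xi\cdot\boldsymbol O}$. Apply Hoeffding's inequality to the real and imaginary parts, and take a union bound. With the stated sample size and probability, all of these estimates have error at most $n^{-M}/4$.

The largest estimated modulus $\widehat R$ is then within $n^{-M}/2$ of $R$. Hence $\max(\widehat R,n^{-M})$ and $\max(R,n^{-M})$ differ by a factor of at most 2. We return $-\log_n\max(\widehat R,n^{-M})$. ∎

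### 10.3 Step 1: Finding Sparse Coordinates

**Proof of Lemma 4.** Let $\theta$ be a row of $D$. Then $A^\top\theta$ is a row of $G$. It has at most $k$ nonzero entries, each of absolute value at most $d\Gamma^2\le n^2$. For large $a$, Lemma 2(2) gives
$$\rho(n^aA^\top\theta)\le kK(a+2)+2\le(kK+1)a-2.$$

Round $D$ toward zero to a matrix $\widetilde D$ with entries in $n^{-a'}\mathbb Z$. This changes $n^aA^\top\theta$ by at most $n^{a+1-a'}$. For large $a'$, Lemma 2(3) shows that $\rho$ increases by at most 1. The oracle adds at most 1 more, so every row of $\widetilde D$ is kept.

We have $\|D^{-1}\|\le d\Gamma\le n$ and $\|\widetilde D-D\|\le1/(2n)$. Thus $\widetilde D$ is invertible, $\|\widetilde D^{-1}\|\le2n$, and the kept vectors span $\mathbb R^d$. By the choice of $\Theta$, we can write $\widetilde D=Q\Theta$ with $\|Q\|\le2d$. Hence
$$\|\Theta^{-1}\|=\|\widetilde D^{-1}Q\|\le4n^2\le n^3.$$
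The bounds on the entries also give $\|\Theta\|\le d\Gamma\le n$ and $|C_{ir}|\le n\Gamma\le n^2$.

Finally, every kept $\theta$ satisfies $\rho(n^aA^\top\theta)\le(kK+1)a+1$, because this number is below the ceiling $M$. Suppose that $h$ entries of $A^\top\theta$ exceeded $n^{-a/2}$ in absolute value. Lemma 2(1) would give
$$\rho(n^aA^\top\theta)\ge\frac{ha}{2K}-c=(kK+2)a-c,$$
which is a contradiction for $a>c+1$. ∎

### 10.4 Step 2: Detecting Cancellations

**Proof of Lemma 5.** Put $t(x)=n^bC^\top(u-x\mathbf e_i)$ and $F(x)=\Phi(t(x))$. Every queried point satisfies $|x|\le n^7+1$, so $\|u-x\mathbf e_i\|\le n^8$.

Let $J$ contain the columns that have an entry of absolute value greater than $n^{-a/2}$ in row $i$ or in a row from the support of $u$. Lemma 4 gives $|J|\le h(h+1)=q$. We have $|t_r(x)|\le n^{b+11}$ on $J$, and $|t_r(x)|\le n^{b+9-a/2}\le1$ outside $J$. Thus only the terms in $J$ contribute to $F$, and $F(x)\le qK(b+11)$.

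By Lemma 2, $|\rho(t(x)_J)-F(x)|\le c$ and $R(t(x)_J)\ge n^{-qK(b+11)-2}$. Lemma 2(3) also gives
$$|R(t(x))-R(t(x)_J)|\le n^{2+(b+9-a/2)/K}.$$
For large $a$, this is at most half of $R(t(x)_J)$, and $\rho(t(x))$ lies below the ceiling. Therefore
$$|\widehat F(x)-F(x)|\le c+2.\tag{7}$$

For visible $r$, put $z_r=u\cdot P_r$, so that $t_r(x)=n^bC_{ir}(z_r-x)$. Call $y$ *clear* if $|y-z_r|\ge\eta$ for every visible $r$.

Suppose that $y$ is clear and $|y'-y|\le2h\eta$. For visible $r$, we have $|t_r(y')|\le(2h+1)|t_r(y)|$. For all other $r$, we have $|t_r(y')-t_r(y)|\le1$. Consequently:

> $(*)$ On moving from $y$ to $y'$, the sum of any collection of terms of $F$ increases by at most $qK\log_n(2h+1)\le1$.

If $x$ is clear, then $(*)$ and (7) give $\widehat F(x+2j\eta)-\widehat F(x)\le2c+5$ for all $j\le h$. Hence $x\notin Z(u)$, which proves the first claim.

Now let $r$ be strong. Then $|z_r|\le h^2n^6\le n^7$, so some grid point $x$ satisfies $|x-z_r|\le n^{-b}\le\eta$. Each visible column prevents at most one of the $h$ points $x+2j\eta$ from being clear. Fewer than $h$ columns are visible, so one of these points, say $y$, is clear.

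We have $|t_r(x)|\le n^2$ and $|t_r(y)|\ge n^{b-15}$. The $r$th term of $F$ is thus larger at $y$ than at $x$ by at least $(b-17)/K=4c+11$. Applying $(*)$ to the remaining terms gives $F(y)-F(x)\ge4c+10$. By (7), $\widehat F(y)-\widehat F(x)\ge2c+6$, so $x\in Z(u)$. ∎

### 10.5 Step 3: Assembling the Columns

**Proof of Lemma 6.** We use two facts about a vector $v\in\mathbb R^I$.

(a) If $v$ lies within $s$ of a strong $P_r$ on $I$, then $v$ is $(h^2s+\eta)$-consistent. This follows from Lemma 5, because the entries of any $u\in\mathcal U$ sum to at most $h^2$.

(b) If $v$ is $\tau$-consistent, then it lies within $2(\tau+\eta)$ of some visible $P_r$ on $I$. Otherwise Lemma 8 gives a $u\in\mathcal U$, supported in $I$, with $|u\cdot v-u\cdot P_r|>\tau+\eta$ for every visible $r$. By Lemma 5, no member of $Z(u)$ then lies within $\tau$ of $u\cdot v$.

The first claim follows from (b), since $2(n^4+1)\le n^5$.

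For the second claim, fix a strong $r$. Call a visible column $r'$ *far* if $\|P_{r'}-P_r\|>n^2\eta$. For each far column, choose one coordinate that witnesses this inequality. These coordinates form a set $I$ with $|I|<h$. Consider the run in which $v_I$ is $P_r$ restricted to $I$ and rounded toward zero to $\mathcal V$.

For each $l\notin I$, the rounded $l$th entry of $P_r$ is an admissible choice by (a), so the run is not abandoned. Let $v_l$ be the value actually chosen. By (b), $(v_I,v_l)$ lies within $2(n+1)\eta$ of some visible $P_{r'}$ on $I\cup\{l\}$. Then $P_{r'}$ and $P_r$ differ on $I$ by at most $(2n+3)\eta\le n^2\eta$, so $r'$ is not far. It follows that
$$|v_l-(P_r)_l|\le2(n+1)\eta+n^2\eta\le n^3\eta.$$
Hence $\|v-P_r\|\le n^3\eta$, and $v$ is $n^4\eta$-consistent by (a). ∎

### 10.6 Main Results

**Proof of Theorem 1.** By Lemma 1, choose $K$ so that all errors in both models are $K$-rough. Let $q$ be the larger of the two numbers of variables. Choose $\Gamma$ so that both selections are $(q,K,\Gamma)$-regular, and use the same $n$ for both models. For every $\theta\in\mathbb R^d$, Lemma 2 gives
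$$\mathrm{ord}(\theta):=\lim_{\lambda\to\infty}\frac{\rho(\lambda A^\top\theta)}{\log_n\lambda}=\sum_{r:\ \theta\cdot A_r\ne0}\beta_r.$$
The limit depends only on the selected distribution of $\boldsymbol O$, so both models have the same function $\mathrm{ord}$.

Fix $v\ne0$. A generic $\theta\perp v$ is orthogonal to exactly those nonzero columns that are parallel to $v$. Therefore
$$\max_\theta\mathrm{ord}(\theta)-\max_{\theta\perp v}\mathrm{ord}(\theta)=\sum_{r:\ 0\ne A_r\parallel v}\beta_r.$$
This is positive exactly when $v/\|v\|\in\mathrm{dir}(A)$. Hence $\mathrm{dir}(A)=\mathrm{dir}(A')$, and Lemma 7 gives the ancestral relations. ∎

**Proof of Theorem 2.** Each grid in Steps 1 through 3 has $n^{O(1)}$ points, and each enumerated index set has size $O(1)$. RPS thus makes $n^{O(1)}$ queries of norm $n^{O(1)}$ and performs $n^{O(1)}$ further operations. The queries of Step 2 depend on the data only through $\Theta$. Use separate halves of the sample for Steps 1 and 2. By Lemma 3, all answers are then correct with probability at least $1-\zeta$. Since $p\Gamma/\delta\ge2$, we have $n\le(p\Gamma/\delta)^{O(1)}$, which gives the stated cost.

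Suppose that $\|v-P_r\|\le n^5\eta$ for a column $r$ visible in row $i$. Since $\Theta^{-1}P_r=A_r/C_{ir}$, Lemma 4 gives
$$\|\Theta^{-1}v-A_r/C_{ir}\|\le n^8\eta=n^{-3},\qquad\|A_r/C_{ir}\|\ge\frac{\|P_r\|}{\|\Theta\|}\ge\frac1n.$$
After normalization, the two vectors differ by at most $2n^{-2}\le\delta$. The first claim of Lemma 6 now proves conclusion 1.

If $\|A_r\|\ge\delta\ge1/n$, then $\|C_r\|\ge\|A_r\|/\|\Theta^{-1}\|\ge n^{-4}$. Hence $r$ is strong in some row, and the second claim of Lemma 6 proves conclusion 2.

Finally, suppose that every nonzero entry of $A$ has absolute value at least $3\Gamma\delta$. Conclusion 2 then covers every nonzero column, and every nonzero entry of a member of $\mathrm{dir}(A)$ has absolute value at least $3\delta$. Thresholding the outputs at $\delta$ therefore recovers exactly the supports of the members of $\mathrm{dir}(A)$. In the absence of path cancellation, Step 4 is correct by Lemma 7. ∎
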